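# Realization of Algebraic Functions by Minimal Solutions of a Nonsymmetric Algebraic Riccati Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions occur in the minimal nonnegative solution of a nonsymmetric algebraic Riccati equation whose coefficient $M$-matrix is polynomial in some parameters. Suppose first that the parameters range over a closed cube of any dimension, on which the $M$-matrix is irreducible and may be singular or critical. Then the minimal solution is $G-\lambda ab^T$. Here $G$ and the positive vectors $a,b$ are analytic and algebraic on the whole cube, and $\lambda$ is the larger of an isolated pair of polynomial roots enclosing zero. Our main result is the converse: every positive matrix function of this form is exactly a submatrix of such a minimal solution. We then consider one parameter $t\in(0,1)$ and nonsingular $M$-matrices that may degenerate arbitrarily at the endpoints. A positive function occurs as an entry if and only if it is analytic, algebraic, and meromorphic in $\sqrt t$ at $0$ and in $\sqrt{1-t}$ at $1$. The orders of the realizing equations are not bounded in advance.

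**Key words.** nonsymmetric algebraic Riccati equation, $M$-matrix, minimal nonnegative solution, perturbation analysis, Nash function, realization

**AMS subject classifications.** 15A24, 15B48, 14P20, 47A55

## 1. Introduction

The subject of this paper is the nonsymmetric algebraic Riccati equation (NARE)

$$XCX-XD-AX+B=0 \tag{1.1}$$

for a real $m\times n$ matrix $X$. We associate with it the matrices

$$M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},\qquad J=\begin{bmatrix}I_n&0\\0&-I_m\end{bmatrix},\qquad L=JM .$$

Inequalities between matrices are entrywise, $e$ is a vector of ones, and $(x;y)$ is the column obtained by stacking $x$ on $y$. An $M$-matrix is a matrix $sI-N$ with $N\ge0$ and $s\ge\rho(N)$. A matrix with nonpositive off-diagonal entries is an $M$-matrix if it maps some positive vector to a nonnegative vector. It is a nonsingular $M$-matrix if the image is positive.

Number the eigenvalues $\lambda_1,\dots,\lambda_{n+m}$ of $L$ by decreasing real part. We use the following facts from [8] and [9, sections 1 and 3].

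**Theorem 1.1.** *Let $M$ be an $M$-matrix that is nonsingular or irreducible. Then (1.1) has a minimal nonnegative solution $S$. The eigenvalues of $D-CS$ are $\lambda_1,\dots,\lambda_n$, and those of $A-SC$ are $-\lambda_{n+1},\dots,-\lambda_{n+m}$. The graph $\{(x;Sx)\}$ is the only invariant subspace of $L$ belonging to $\lambda_1,\dots,\lambda_n$. If $M$ is nonsingular, then $\operatorname{Re}\lambda_n>0>\operatorname{Re}\lambda_{n+1}$. If $M$ is irreducible, then $S>0$, and $D-CS$ and $A-SC$ are irreducible $M$-matrices.*

The case $\lambda_n=\lambda_{n+1}=0$ is called critical.

In a fluid queue, $S$ contains the first return probabilities, and one wants to know how they respond to the parameters of the model. Guo and Higham [9] proved that $S$ is Lipschitz at a noncritical $M$. At a critical $M$ it is Hölder with exponent $1/2$, and it is Lipschitz under perturbations that keep $M$ singular. Entrywise bounds were obtained by Xue, Xu, and Li [19], and first order expansions by Dendievel and Latouche [5]. Square root expansions for a related quadratic equation appear, under irreducibility assumptions, in [15].

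All these results restrict the behavior of $S$. They leave open whether the sign structure of $M$ and the minimality of $S$ impose further restrictions. To settle this one must find every function that can occur.

Answers of this kind are known for some linear problems. O'Cinneide [14] characterized the phase-type distributions. Mossel and Peres [13] showed that finite automata driven by a coin of bias $t$ produce exactly the rational functions over $\mathbb Q$ from $(0,1)$ to $(0,1)$; the analogue in several variables fails [16]. They also obtained $\sqrt t$ from a random walk on a ladder, which is a quasi-birth-death process. We know of no earlier characterization for (1.1).

We call a function *Nash* if it is real analytic and algebraic over the field of real rational functions [4]. On a closed cube, analyticity is required in a connected neighborhood.

Our first contribution concerns polynomial matrices $M(p)$ that are irreducible $M$-matrices for all $p\in K=[0,1]^d$. Theorems 2.2 and 4.1 describe exactly the submatrices of their minimal solutions. In three cases the description is especially simple. Below, $G$ is a Nash matrix and $a,b$ are positive Nash vectors.

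- Families that are nonsingular throughout $K$ give exactly the positive Nash matrices. So do families that are critical throughout $K$.
- Families that are singular throughout $K$ give exactly the positive matrices $G-|\mu|\,ab^T$, where $\mu$ is a polynomial.
- For $d=1$, with no condition on singularity, one obtains exactly the positive matrices $G-\sqrt q\,ab^T$, where $q$ is a polynomial that is nonnegative on $K$.

Our second contribution, Theorem 5.1, treats singular perturbations. The polynomial matrix $M(t)$ is a nonsingular $M$-matrix for $0<t<1$, and nothing is assumed at the endpoints. The positive entries of minimal solutions are then exactly the positive Nash functions with at worst square root branching at the endpoints. The same functions arise from the corresponding unilateral quadratic equations. Thus, at the level of entries, Ramaswami's reduction [17] can be reversed for these families.

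The main difficulty is exactness. An algebraic function comes with conjugate branches, which may be complex, collide, or have poles. A polynomial matrix must accommodate all of them while keeping the sign pattern of an $M$-matrix. At a critical point, moreover, an arbitrarily small error can destroy the existence of a real solution [9, section 3].

## 2. Structure of the minimal solution

In sections 2–4 all functions are defined on $K$, inequalities hold at every point of $K$, and convergence is uniform.

**Definition 2.1.** Continuous functions $\lambda_-\le0\le\lambda_+$ form a *central pair* if there is a real polynomial $P(p,z)$, monic in $z$, such that for every $p\in K$

$$P(p,z)=(z-\lambda_+(p))(z-\lambda_-(p))\,Q_p(z),$$

where the polynomial $Q_p$ has no zero in $[\lambda_-(p),\lambda_+(p)]$.

The quadratic factor and $Q_p$ are coprime, so their coefficients are Nash. The functions $\lambda_\pm$ need not be Nash. For example, $P=z^2-q$ with $q\ge0$ gives $\lambda_+=\sqrt q$, and $P=z(z-2\mu)$ gives $\lambda_+=\mu+|\mu|$.

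**Theorem 2.2.** *Let the polynomial matrix $M(p)$ be an irreducible $M$-matrix on $K$. Then $\lambda_-=\lambda_{n+1}$ and $\lambda_+=\lambda_n$ form a central pair, and*

$$S=G-\lambda_+ab^T, \tag{2.1}$$

*where $G$ is a Nash matrix and $a,b$ are positive Nash vectors.*

*Proof.* Apply the Perron–Frobenius theorem to $D-CS$ and $A-SC$. It shows that $\lambda_{n+1}\le0\le\lambda_n$ are real and that all other eigenvalues of $L$ have real parts outside $[\lambda_{n+1},\lambda_n]$. So we can take $P=\det(zI-L)$. Since $C\ge0$ and $C\ne0$, it also gives unique positive vectors $a,b$ with

$$b^T(D-CS)=\lambda_+b^T,\quad b^Te=1,\qquad (A-SC)a=-\lambda_-a,\quad b^TCa=1.$$

Let $\Pi_0$ and $\Pi_1$ be the spectral projectors of $L$ for its first $n-1$ and first $n+1$ eigenvalues. Each group is separated from the remaining eigenvalues at every point of $K$, so both projectors are Nash. The identities

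$$L\begin{bmatrix}I\\S\end{bmatrix}=\begin{bmatrix}I\\S\end{bmatrix}(D-CS),\qquad L\begin{bmatrix}0\\a\end{bmatrix}=\lambda_-\begin{bmatrix}0\\a\end{bmatrix}-\begin{bmatrix}I\\S\end{bmatrix}Ca$$

show that

$$\operatorname{Im}\Pi_0=\{(x;Sx):b^Tx=0\},\qquad \operatorname{Im}\Pi_1=\{(x;Sx+ca):x\in\mathbb R^n,\ c\in\mathbb R\}.$$

If a linear system with Nash coefficients has a unique solution at each point, then the solution is Nash, by the normal equations. This applies first to $b$, determined by $[\,b^T\ 0\,]\Pi_0=0$ and $b^Te=1$. It then applies to $a$, determined by $(I-\Pi_1)(0;a)=0$ and $b^TCa=1$. Finally, consider

$$(I-\Pi_1)\begin{bmatrix}I\\G\end{bmatrix}=0,\qquad b^T(D-CG)=0.$$

The first equation says that $G=S+ay^T$ for some vector $y$. The second then gives $y=\lambda_+b$. Hence $S+\lambda_+ab^T$ is Nash. ∎

The matrix $G-\lambda_-ab^T$ is the second positive solution found by Fital and Guo [6] and used in [9, Theorem 3.1]. The separation of the central eigenvalues from the others is also the basis of the subspace shift in [10].

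## 3. Polynomial matrices with prescribed eigenvectors

We prepare the converse with two lemmas. The companion matrix of a monic polynomial of degree $k$ is taken with ones on the superdiagonal, so that a root $\tau$ has the eigenvector $(1;\tau;\dots;\tau^{k-1})$.

The first lemma rests on the normalization argument of Artin and Mazur [1]; see also [4, section 8.4]. The commutative algebra used in its proof can be found in [20].

**Lemma 3.1.** *For every Nash vector $z$ there are a polynomial companion matrix $T$, a continuous real eigenvalue $\tau$ of $T$ that is simple at every point of $K$, a corresponding continuous real eigenvector $\xi$, and a polynomial matrix $\ell$ such that $z=\ell\xi$.*

*Proof.* Let $\mathbb F$ be the field generated over $\mathbb R(p)$ by the entries of $z$, and let $k$ be its degree. The integral closure $\mathcal B$ of $\mathbb R[p]$ in $\mathbb F$ is a finite $\mathbb R[p]$-module. It defines a normal complex affine variety $V$ and a finite map $\pi:V\to\mathbb C^d$ of degree $k$.

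Rings of analytic germs are integrally closed, so all elements of $\mathcal B$ are analytic near $K$. Evaluating them gives a holomorphic section $\sigma$ of $\pi$ near $K$. By Zariski's theorem, a normal variety is analytically irreducible at each point. The $d$-dimensional image of $\sigma$ therefore fills a neighborhood of $\sigma(p)$ in $V$. In particular, the indicator function of $\sigma(K)$ is continuous on the compact set $\pi^{-1}(K)$.

Fix $p\in K$. Its fiber is finite and invariant under complex conjugation, and $\sigma(p)$ is real. So some element of $\mathcal B$ agrees with the indicator on this fiber. By compactness, it is within $1/4$ of the indicator over a neighborhood of $p$ in $K$. Combine finitely many such elements by a partition of unity on $K$, and approximate the partition functions by polynomials. We obtain $\tau\in\mathcal B$ within $1/3$ of the indicator on $\pi^{-1}(K)$.

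Let $\Phi(p,y)\in\mathbb R[p][y]$ be the characteristic polynomial of $\tau$ over $\mathbb R(p)$. For generic $p'$ near $p\in K$, its roots are the values of $\tau$ at the $k$ points over $p'$. One of these points is $\sigma(p')$, and the others are near $\pi^{-1}(p)\setminus\{\sigma(p)\}$. Thus $\tau(p)$ is a simple root of $\Phi(p,\cdot)$ for every $p\in K$. It follows that $\tau$ generates $\mathbb F$, and we have the classical inclusion

$$\Phi_y(p,\tau)\,\mathcal B\subset\mathbb R[p][\tau].$$

The entries of $z$ are rational functions on $V$ that are analytic at $\sigma(p)$. By faithful flatness of completion, they belong to the local ring of $\mathcal B$ at that point. The ideal of their common denominators thus has no zero on $\sigma(K)$. The sum $h$ of the squares of a finite set of its generators is positive on $K$, and $hz$ has entries in $\mathcal B$. Hence

$$\Phi_y(p,\tau)\,h\,z=\ell\,(1;\tau;\dots;\tau^{k-1})$$

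for a polynomial matrix $\ell$. Let $T$ be the companion matrix of $\Phi$, and let $\xi=(1;\tau;\dots;\tau^{k-1})/(h\,\Phi_y(p,\tau))$. ∎

A matrix that commutes with a companion matrix $T$ equals $\sum_jc_jT^j$, where the $c_j$ form its first row. The Weierstrass theorem therefore gives the following fact.

(C) A continuous matrix that commutes with a polynomial companion matrix $T$ is a limit of matrices $\phi_\nu(T)$, where the coefficients of the polynomials $\phi_\nu$ are polynomials in $p$.

The next lemma moves the unwanted conjugate branches into additional coordinates with arbitrarily weak coupling. It preserves eigenvectors exactly.

**Lemma 3.2.** *Let $T_\nu,\ell_\nu,R_\nu$ be polynomial matrices of sizes $k\times k$, $N\times k$, $k\times N$ that converge to $T,\ell,R$. Suppose that $R\ell T=T$. Then there are polynomial matrices $H_\nu$ of order $N+k$ and $\Lambda_\nu$ of full column rank, the first $N$ rows of $\Lambda_\nu$ being $\ell_\nu$, such that*

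$$H_\nu\Lambda_\nu=\Lambda_\nu T_\nu,\qquad H_\nu\to\begin{bmatrix}\ell TR&0\\0&0\end{bmatrix},\qquad \Lambda_\nu T\to\begin{bmatrix}\ell T\\0\end{bmatrix}.$$

*Proof.* Both $(I-R_\nu\ell_\nu)T_\nu$ and $(I-R_\nu\ell_\nu)T$ tend to zero. Choose positive numbers $\eta_\nu\to0$ so slowly that this remains true after division by $\eta_\nu$. Set

$$\Lambda_\nu=\begin{bmatrix}\ell_\nu\\ \eta_\nu^{-1}(I-R_\nu\ell_\nu)\end{bmatrix},\qquad H_\nu=\Lambda_\nu T_\nu\,[\,R_\nu\ \ \eta_\nu I\,].$$

The limits follow from the choice of $\eta_\nu$. The other assertions follow from $[\,R_\nu\ \ \eta_\nu I\,]\Lambda_\nu=I$. ∎

## 4. Realization by irreducible $M$-matrices

We now show that positivity and (2.1) are the only restrictions on a submatrix of $S$.

**Theorem 4.1.** *Let $(\lambda_-,\lambda_+)$ be a central pair, $G$ a Nash matrix, and $a,b$ positive Nash vectors. Suppose that*

$$F=G-\lambda_+ab^T>0 .$$

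*Then there is a polynomial matrix $M(p)$, which on $K$ is an $M$-matrix with all off-diagonal entries negative, such that $F$ is a leading submatrix of its minimal solution. Its eigenvalues $\lambda_n$ and $\lambda_{n+1}$, in the sense of Theorem 1.1, are $\lambda_+$ and $\lambda_-$ multiplied by positive continuous functions.*

*Proof.* Let $F$ be $m_0\times n_0$, and put $m=m_0+1$ and $n=n_0+2$. We first construct a continuous family with these block sizes. The final equation will have more rows.

*Step 1: a continuous family with the required signs.* Choose a polynomial $\gamma>\lambda_+$ so close to $\lambda_+$ that $G-\gamma ab^T>0$. Let $N$ be this matrix, bordered by one zero row and two zero columns. Put $r=\gamma-\lambda_+>0$, and fix a constant $\theta>\gamma-\lambda_-$. For constants $\epsilon,\delta\ge0$ define

$$u_1=(\epsilon e;\tfrac12;\tfrac12),\qquad w_1=\delta\,(0;1;-1),\qquad v_1^\pm=u_1+\lambda_\pm w_1,$$

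$$\alpha=(1+\epsilon e^Tb)\,(a;1),\qquad \beta=\frac{(b;1;1)}{1+\epsilon e^Tb},\qquad y=\frac{(\epsilon e;1)}{\alpha^T(\epsilon e;1)} .$$

Then $\beta^Tu_1=y^T\alpha=1$ and $\beta^Tw_1=0$. Let $E$ be a Nash matrix, to be chosen below, that vanishes outside its last two columns. Set

$$G_0=N+\gamma\alpha\beta^T,\qquad \hat G=G_0+E,\qquad \hat S=\hat G-\lambda_+\alpha\beta^T .$$

The leading block of $\hat S$ is $F$. Define

$$U=\theta I-(\theta-\lambda_+)v_1^+\beta^T,\qquad V=\theta I-(\theta+\lambda_-)\alpha y^T,\qquad \hat C=\big(v_1^++(\lambda_--\theta)w_1\big)y^T,$$

$$\hat L=\begin{bmatrix}I&0\\ \hat S&I\end{bmatrix}\begin{bmatrix}U&-\hat C\\0&-V\end{bmatrix}\begin{bmatrix}I&0\\-\hat S&I\end{bmatrix}. \tag{4.1}$$

The coefficients belonging to $\hat M=J\hat L$ are $\hat C$ and

$$\hat D=U+\hat C\hat S,\qquad \hat A=V+\hat S\hat C,\qquad \hat B=\hat SU+V\hat S+\hat S\hat C\hat S.$$

Suppose first that $\delta=0$ and $E=0$. Then $\hat C=u_1y^T$ and

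$$\theta I-\hat D=u_1\big[(\theta-\lambda_+)\beta^T-y^T\hat S\big],\qquad \theta I-\hat A=\big[(\theta+\lambda_-)\alpha-\hat Su_1\big]y^T .$$

For $\epsilon=0$ we have $Nu_1=0$ and $y^TN=0$. The two brackets then equal $(\theta-\gamma)\beta^T>0$ and $(\theta+\lambda_--r)\alpha>0$, and

$$\hat B=2\theta N+r(\gamma-\lambda_-)\alpha\beta^T>0.$$

Fix $\epsilon>0$ so small that the brackets and $\hat B$ remain positive. Now $u_1$ and $y$ are positive, and so

$$\theta I-\hat M>0,\qquad \hat S>0,\qquad v_1^\pm>0. \tag{4.2}$$

For $\delta>0$, choose polynomial vectors $u_2,w_2$ with $\|u_2-G_0u_1\|\le\delta$ and $\|w_2+\alpha\|\le\delta^2$. Take the last two columns of $E$ to be

$$(u_2-G_0u_1)\pm\frac{w_2+\alpha}{2\delta}.$$

Since $G_0w_1=0$, we obtain

$$\hat Gu_1=u_2,\qquad \hat Gw_1=w_2+\alpha. \tag{4.3}$$

As $E=O(\delta)$, we can fix $\delta>0$ so that (4.2) still holds.

*Step 2: its invariant subspaces.* The vectors $u=(u_1;u_2)$ and $w=(w_1;w_2)$ are polynomial. By (4.2) and (4.3),

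$$v^\pm:=u+\lambda_\pm w=\big(v_1^\pm;\,(\hat G-\lambda_\pm\alpha\beta^T)v_1^\pm\big)>0 .$$

The last factor of (4.1) maps $v^+$ to $(v_1^+;0)$ and $w$ to $(w_1;-\alpha)$. Applying the middle factor gives $\hat Lv^+=\lambda_+v^+$ and $\hat Lw=v^++\lambda_-w$. Equivalently,

$$\hat L\,[\,u\ \ w\,]=[\,u\ \ w\,]\,\Theta_0,\qquad \Theta_0=\begin{bmatrix}0&1\\-\lambda_+\lambda_-&\lambda_++\lambda_-\end{bmatrix}.$$

Note that $(1;\lambda_\pm)$ is an eigenvector of $\Theta_0$ for $\lambda_\pm$.

For $j<n$ put $x_j=\beta_ne_j-\beta_je_n$, where the $e_j$ are the unit vectors, and put $z_j=(x_j;\hat Gx_j)$. These vectors are Nash. Since $\beta^Tx_j=0$, they satisfy $\hat Lz_j=\theta z_j$. Together with $v^+$ they span the graph of $\hat S$, which does not contain $w$. Hence

$$Z=[\,z_1\ \cdots\ z_{n-1}\ \ u\ \ w\,]$$

has full column rank. We have $(\hat L+\theta I)Z=Z\Theta$ with the invertible matrix $\Theta=\operatorname{diag}(2\theta I,\Theta_0+\theta I)$.

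The range of $\theta I-V$ is spanned by $\alpha$. So (4.1) shows that the range of $\hat L+\theta I$ lies in that of $Z$. There is therefore a continuous matrix $W$ with

$$\hat L+\theta I=Z\Theta W,\qquad WZ=I. \tag{4.4}$$

*Step 3: polynomial coefficients.* By Lemma 3.1, $z_j=\ell_j\xi_j$, where $\xi_j$ is an eigenvector for a simple eigenvalue of a polynomial companion matrix $T_j$. Let $\Pi_j$ be the spectral projector for this eigenvalue.

Let $T_*$ be the companion matrix of the polynomial $P$ in Definition 2.1. Let $\Pi_*$ be its spectral projector, of rank two, for $\lambda_\pm$. The matrix $X_*$ with rows $[\,1\ \ 0\,]\Theta_0^i$, $0\le i<\deg_zP$, satisfies $T_*X_*=X_*\Theta_0$. Its first two rows form the identity, so its range is that of $\Pi_*$. With $\ell_*=[\,u\ \ w\ \ 0\,]$ we have $\ell_*X_*=[\,u\ \ w\,]$.

Since $Q_p(0)\neq0$, the matrix $T_*$ is invertible on $\ker\Pi_*$. Let $\Psi$ equal $I$ on $\operatorname{Im}\Pi_*$ and $-\theta T_*^{-1}$ on $\ker\Pi_*$. By (C), choose $\phi_{j\nu}(T_j)\to\Pi_j$ and $\psi_\nu(T_*)\to\Psi$. Then $\psi_\nu(\Theta_0)\to I$, and so $\psi_\nu(\lambda_\pm)\to1$. The polynomial matrices

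$$T_\nu=\operatorname{diag}\big(2\theta\phi_{1\nu}(T_1),\dots,2\theta\phi_{n-1,\nu}(T_{n-1}),\ \theta I+T_*\psi_\nu(T_*)\big)$$

converge to

$$T=\operatorname{diag}\big(2\theta\Pi_1,\dots,2\theta\Pi_{n-1},\ (T_*+\theta I)\Pi_*\big).$$

Put

$$X=\operatorname{diag}(\xi_1,\dots,\xi_{n-1},X_*),\qquad \ell=[\,\ell_1\ \cdots\ \ell_{n-1}\ \ \ell_*\,],\qquad R=XW.$$

Then $\ell X=Z$, $TX=X\Theta$, and $\operatorname{Im}T=\operatorname{Im}X$. By (4.4), $R\ell T=T$ and $\ell TR=\hat L+\theta I$.

Apply Lemma 3.2 with $\ell_\nu=\ell$ and any polynomial matrices $R_\nu\to R$. Since $X=TX\Theta^{-1}$, we obtain

$$L_\nu:=H_\nu-\theta I\to\operatorname{diag}(\hat L,-\theta I_k),\qquad \Lambda_\nu X=\begin{bmatrix}Z\\ \zeta_\nu\end{bmatrix},\quad \zeta_\nu\to0.$$

By the relation $H_\nu\Lambda_\nu=\Lambda_\nu T_\nu$, each of $z_j,v^+,v^-$ extends to an exact eigenvector of $L_\nu$, and the $k$ added components tend to zero. The eigenvalues belonging to the $z_j$ tend to $\theta$. The last two columns of $\Lambda_\nu X$ span an invariant subspace on which $L_\nu$ acts as $\Theta_0\psi_\nu(\Theta_0)$. Its eigenvalues, which belong to $v^\pm$, are

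$$\lambda'_\pm=\lambda_\pm\psi_\nu(\lambda_\pm).$$

All remaining eigenvalues of $L_\nu$ tend to $-\theta$, by (4.4). For large $\nu$, therefore, the $n$th and $(n+1)$st eigenvalues are $\lambda'_+\ge0$ and $\lambda'_-\le0$.

*Step 4: the $M$-matrix property.* Let $\Gamma$ be a constant matrix of order $k+1$ whose first column is $e$ and whose other columns form a basis of $e^\perp$. The first row of $\Gamma^{-1}$ is $e^T/(k+1)$. Enlarge $J$ by $-I_k$, and put

$$\tilde\Gamma=\operatorname{diag}(I_{n+m-1},\Gamma),\qquad M_\nu=J\tilde\Gamma L_\nu\tilde\Gamma^{-1}.$$

Since $\tilde\Gamma$ commutes with $J$,

$$\theta I-M_\nu\to\begin{bmatrix}I&0\\0&e\end{bmatrix}(\theta I-\hat M)\begin{bmatrix}I&0\\0&e^T/(k+1)\end{bmatrix}>0.$$

The transformed eigenvectors $\tilde v^\pm$ tend to $v^\pm$ with the last component repeated. Fix $\nu$ so large that $M=M_\nu$ has negative off-diagonal entries, $\tilde v^\pm>0$, and the conclusions of Step 3 hold.

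At a given $p$, choose $c\in[0,1]$ with $c\lambda'_++(1-c)\lambda'_-=0$. As in Kingman's convexity argument [12], put $v_i=(\tilde v_i^+)^c(\tilde v_i^-)^{1-c}$. The arithmetic–geometric mean inequality and $M\tilde v^\pm=\lambda'_\pm J\tilde v^\pm$ give

$$\frac{(Mv)_i}{v_i}\ \ge\ c\,\frac{(M\tilde v^+)_i}{\tilde v_i^+}+(1-c)\,\frac{(M\tilde v^-)_i}{\tilde v_i^-}=0 .$$

Thus $M$ is an irreducible $M$-matrix.

By Theorem 1.1, the eigenvectors obtained from $z_1,\dots,z_{n-1},v^+$ span the graph of its minimal solution. Their first $n+m_0$ components have not been changed. The first $m_0$ rows of the minimal solution are therefore those of $\hat S$, and they contain $F$. ∎

The cases announced in the introduction now follow.

**Corollary 4.2.** *Consider polynomial families of irreducible $M$-matrices on $K$, of any order, and the submatrices of their minimal solutions. Let $G$ range over Nash matrices and $a,b$ over positive Nash vectors.*

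(a) *Families that are everywhere nonsingular give exactly the positive Nash matrices. So do families that are everywhere critical.*

(b) *Families that are everywhere singular give exactly the positive matrices $G-|\mu|ab^T$ with $\mu$ a polynomial.*

(c) *Every positive matrix $G-\sqrt q\,ab^T$, with $q$ a polynomial that is nonnegative on $K$, occurs. If $d=1$, nothing else occurs.*

*Proof.* For existence, apply Theorem 4.1 with $P=z^2-1$, $z^2$, $z(z-2\mu)$, and $z^2-q$, respectively, absorbing Nash terms into $G$.

For necessity, use Theorem 2.2. In (a), $\lambda_+$ is either a simple root throughout $K$ or identically zero, and hence is Nash.

In (b), let $\sigma=\lambda_++\lambda_-$. Then $\lambda_+=(\sigma+|\sigma|)/2$ and $P_z(p,0)=-\sigma Q_p(0)$. So $\sigma$ is a polynomial times a positive Nash function.

In (c), for $d=1$, the Nash function $(\lambda_+-\lambda_-)^2$ is identically zero or has finitely many zeros. It therefore equals $qh^2$ with $q\ge0$ a polynomial and $h>0$ Nash. Then $\lambda_+=(\lambda_++\lambda_-+h\sqrt q)/2$. ∎

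Part (a) applies to any positive continuous solution on $K$ of a polynomial system with nonsingular Jacobian. However many coupled equations define it, such a solution is part of the minimal solution of a single NARE.

## 5. Families that degenerate at the endpoints

We now take one parameter $t\in(0,1)$. A *regular* function is a real rational function without poles in $(0,1)$. A function is *of square root type* if it is Nash on $(0,1)$, meromorphic in $\sqrt t$ at $0$, and meromorphic in $\sqrt{1-t}$ at $1$.

**Theorem 5.1.** *For $f:(0,1)\to(0,\infty)$ the following are equivalent.*

(a) *$f$ is an entry of the minimal solution of (1.1) for a polynomial matrix $M(t)$ that is a nonsingular $M$-matrix on $(0,1)$.*

(b) *$f$ is an entry of the minimal nonnegative solution of*

$$Y=A_0+A_1Y+A_2Y^2, \tag{5.1}$$

*where the $A_i(t)$ are regular and nonnegative and $\rho(A_0+A_1+A_2)<1$ on $(0,1)$.*

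(c) *$f$ is of square root type.*

### 5.1. Necessity

The implication (a)⇒(b) is Ramaswami's construction [17]. Take a constant $\theta$ larger than the diagonal entries of $M$ on $(0,1)$, and partition $W=I-M/\theta$ like $M$. Put

$$A_0=\begin{bmatrix}W_{11}&0\\ \frac12W_{21}&0\end{bmatrix},\qquad A_1=\begin{bmatrix}0&W_{12}\\0&\frac12W_{22}\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\0&\frac12I\end{bmatrix}.$$

For $v=M^{-1}e>0$ we have $(A_0+A_1+A_2)v<v$. Substitution shows that the solutions of (5.1) with zero second block column are those with first block column $(W_{11}+W_{12}X;\,X)$, where $X$ solves (1.1). Hence $S$ is a block of the minimal solution of (5.1).

Now assume (b). After a regular diagonal similarity we have $(A_0+A_1+A_2)e<e$. Iteration from zero gives $Ye\le e$, and then (5.1) gives $Ye<e$. Put $\Phi(z)=I-A_0z^{-1}-A_1-A_2z$, so that

$$z\Phi(z)=(I-A_1-A_2Y-zA_2)(zI-Y).$$

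On $|z|=1$ the left side is nonsingular, and it remains so as the $A_i$ are scaled to zero. Its determinant thus has as many zeros in the unit disk as $Y$ has eigenvalues. The first factor is consequently nonsingular for $|z|\le1$, and the operator

$$Z\mapsto(I-A_1-A_2Y)Z-A_2ZY'$$

is nonsingular whenever $\rho(Y')<1$. If $Y'$ solves (5.1), this operator annihilates $Y'-Y$. So $Y$ is the only complex solution with spectral radius below one. For $Y'=Y$ the operator is the Jacobian of (5.1), so $Y$ is analytic. It is also semialgebraic, and hence Nash.

By symmetry it remains to consider $t\to0$. There $Y$ and its eigenvalues have Puiseux expansions. We show that the eigenvalues are still inside the unit disk after continuation twice around $0$. By uniqueness, this continuation then fixes $Y$, which proves (c).

Only an eigenvalue of the form

$$\lambda=\omega(1+ct^{r_0}+\cdots),\qquad |\omega|=1,\quad c\ne0,\quad r_0>0,$$

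needs attention. Since $\omega$ is an eigenvalue of the substochastic matrix $Y(0+)$, we have $\omega^q=1$ for some $q\ge1$. The eigenvalues of an $M$-matrix lie in a sector about the positive axis whose half-angle is less than $\pi/2$ and depends only on the order [11]. Applied to $I-Y^q$, this gives $\operatorname{Re}c<0$. It now suffices to prove that $r_0\in\frac12\mathbb Z$, for then the continuation preserves the term $ct^{r_0}$.

Let $\psi$ be a pivot of $\Phi$, that is, a quotient of consecutive leading principal minors. The Neumann series for the Schur complement gives, on $|z|=1$,

$$\psi(z)=\kappa+\sum_{j\in\mathbb Z}\pi_j(1-z^j),\qquad \kappa>0,\quad \pi_j\ge0 .$$

Therefore

$$\psi(z)+\psi(z')-\psi(zz')=\kappa+\sum_j\pi_j(1-z^j)(1-z'^j).$$

We have $\kappa+\sum_j\pi_j|1-z^j|^2\le2|\psi(z)|$. The Cauchy–Schwarz inequality now yields

$$|\psi(zz')|^{1/2}\le|\psi(z)|^{1/2}+|\psi(z')|^{1/2}, \tag{5.2}$$

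a classical property of negative definite functions [3]. Also $|\psi(z^{-1})|=|\psi(z)|$.

Put $z=\omega(1+y)$. Up to a power of $z$, each minor is a polynomial $\sum_j c_j(t)y^j$. Attach to it the function $\min_j(\operatorname{ord}c_j+jr)$ of $r>0$. Let $g(r)$ be this function for the numerator of $\psi$ minus that for the denominator. Then $g$ is continuous and piecewise linear, with integer slopes and intercepts. As $t\to0$,

$$|\psi(\omega e^{ist^r})|\asymp t^{g(r)},$$

uniformly for $s$ in any compact real set that avoids finitely many exceptional points.

Let $N(h)=\max_{|\xi|\le h}|\psi(\omega e^{i\xi})|$. We claim that $N(t^r)\asymp t^{g(r)}$. The lower bound comes from any nonexceptional $s\in(0,1)$. For the upper bound, take $s_0$ large and apply (5.2), for $|s|\le1$, to

$$\omega e^{ist^r}=\big(\omega e^{i(s+s_0)t^r}\big)\big(\omega e^{is_0t^r}\big)\big(\omega e^{2is_0t^r}\big)^{-1}.$$

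The function $N$ is nondecreasing. Applying (5.2) to $\omega e^{ik\xi}=(\omega e^{i\xi})^k\omega^{1-k}$ gives $N(kh)\le4k^2N(h)$ for positive integers $k$. Hence

$$0\le g(r')-g(r)\le2(r'-r)\qquad(r<r').$$

The slopes of $g$ are thus $0$, $1$, or $2$. As the intercepts are integers, all breakpoints lie in $\frac12\mathbb Z$.

The sum of the functions $g$ over all pivots is the function attached to $\det\Phi$. By the Newton polygon theorem, $r_0$ is one of its breakpoints. Hence $r_0\in\frac12\mathbb Z$, and (b)⇒(c) is proved.

### 5.2. Sufficiency

Put $w=\sqrt{t(1-t)}\le\frac12$. Near an endpoint, a function of square root type is $h=h_0+h_1w$ with $h_0,h_1$ meromorphic. We write $\bar h=h_0-h_1w$ there. This conjugate need not continue as a real function along the interval, so the construction will use it only near the endpoints.

Call a function *tame* if it is continuous on $(0,1)$ and agrees with a meromorphic function near each endpoint. In this subsection, $h_\nu\to h$ means that for every $j$ we have $|h_\nu-h|\le w^j$ on $(0,1)$ for all large $\nu$. We need three observations.

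- Every tame function is a limit of regular functions. To see this, subtract a regular function with the same endpoint expansions to high order, divide by $w^{2j}$, and apply the Weierstrass theorem.
- A positive continuous function with Puiseux expansions at both endpoints lies between $w^j$ and $w^{-j}$ for some $j$. So strict inequalities between such functions survive approximation, and multiplication by such functions preserves limits.
- Lemma 3.2 holds for regular matrices with tame limits. In its proof, take $\eta_\nu=w^{2j_\nu}$ with $j_\nu\to\infty$ slowly.

Let $\mathcal E$ be the set of all entries of minimal solutions for the families in (a). Regular families give the same set, since multiplying $M$ by a positive function does not change $S$. By Theorem 1.1, an invariant graph whose eigenvalues have positive real parts is the graph of $S$.

**Lemma 5.2.**

(i) *$\mathcal E$ is closed under addition and under multiplication by positive regular functions.*

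(ii) *Let $M$ be a regular family of nonsingular $M$-matrices with $n=1$. If $v=(1;v_2)$ is regular and $Mv\ge0$, then the entries of $v_2-S$ lie in $\mathcal E$.*

(iii) *Let $g_0,g_1$ be regular. If $g_0>g_1w>0$, then $g_0-g_1w\in\mathcal E$. If $|g_0|<g_1w$, then $g_0+g_1w\in\mathcal E$.*

(iv) *Let $n=1$, and let $M$ be regular and strictly row diagonally dominant, with positive diagonal and off-diagonal entries of any sign. If $(1;x)$ is an eigenvector of $JM$ for a positive eigenvalue, then $1+x_i\in\mathcal E$ for each $i$.*

*Proof.* (i) Replacing $B,C$ by $gB,C/g$ multiplies $S$ by $g$. For a polynomial family, a constant vector $u\ge0$, and a large constant $\theta$, the coefficients

$$A'=\begin{bmatrix}A&0\\-u^T(\theta I-A)&\theta\end{bmatrix},\qquad B'=\begin{bmatrix}B\\u^TB\end{bmatrix},\qquad C'=[\,C\ \ 0\,],\qquad D'=D$$

form a nonsingular $M$-matrix with minimal solution $(S;u^TS)$. By transposing the equation, we can append a nonnegative combination of columns in the same way. Applied to a direct sum, these two operations produce the sum of any two entries.

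(ii) Adjoin a new first index, so that $n=2$, and put

$$M'=\begin{bmatrix}0&0\\-Mv&M\end{bmatrix}+w^{2j}\begin{bmatrix}1&0\\0&J\end{bmatrix}.$$

For large $j$ we have $(M+w^{2j}J)M^{-1}e>0$, so $M'$ is a nonsingular $M$-matrix. The vectors $(1;1;v_2)$ and $(0;1;S)$ are eigenvectors of $\operatorname{diag}(1,J)M'$ for positive eigenvalues. The new minimal solution is therefore $[\,v_2-S\ \ \ S\,]$.

(iii) Under the respective hypotheses, the matrices

$$\begin{bmatrix}g_0&-1\\-(g_0^2-g_1^2w^2)&g_0\end{bmatrix},\qquad \begin{bmatrix}g_1+g_0&-1\\-g_1^2(1-w^2)&g_1-g_0\end{bmatrix}$$

are nonsingular $M$-matrices. Their minimal solutions are $g_0-g_1w$ and $g_1(1-w)$. In the second case apply (ii) with $v=(1;g_1+g_0)$.

(iv) We use the familiar doubling of a diagonally dominant matrix [7]. Write $M=\Delta-N$, where $\Delta$ is the diagonal of $M$. Since $|N|$ is tame, there is a regular $N'\ge|N|$ with $(\Delta-N')e>0$. Let $S'$ be the minimal solution for $\Delta-N'$, and put $N_\pm=(N'\pm N)/2$. Then

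$$M'=\begin{bmatrix}\Delta-N_+&-N_-\\-N_-&\Delta-N_+\end{bmatrix}$$

is a nonsingular $M$-matrix. The vectors $(1;S';1;S')$ and $(1;x;-1;-x)$ are eigenvectors of $\operatorname{diag}(J,J)M'$ for positive eigenvalues. After reordering the indices, their mean shows that $(S'_i+x_i)/2\in\mathcal E$. By (ii) with $v=e$, also $1-S'_i\in\mathcal E$. Now use (i). ∎

**Lemma 5.3.** *If $h$ is of square root type and $|h|\le w^2/10$, then $1+h\in\mathcal E$.*

*Proof.* The integral closure $\mathcal B$ of $\mathbb R[t]$ in $\mathbb R(t,w,h)$ is a free $\mathbb R[t]$-module. Let $b_1,\dots,b_k$ be a basis, and let $b_1^*,\dots,b_k^*$ be the dual basis for the trace. Each point of $(0,1)$ defines an unramified place, because all elements of the field are meromorphic in $t$ there. The inverse different has no poles at unramified places [18, Chapter III]. So the $b_i^*$, like the $b_i$, are analytic on $(0,1)$.

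Since $h$ has no pole at these places, it has a denominator $b_0\in\mathcal B$ that is positive on $(0,1)$, obtained from a sum of squares as in Lemma 3.1. Put

$$x=(b_1;\dots;b_k)/b_0,\qquad y=b_0\,(b_1^*;\dots;b_k^*).$$

There are polynomial rows $\ell_0,\ell_1$ with $\ell_0x=1$ and $\ell_1x=h$. Multiplication by $b_i$ in $\mathcal B$ gives a polynomial matrix $T_i$ with $T_ix=b_ix$.

By duality, the images of $x$ and $y$ under the embeddings of the field form biorthogonal bases. Near an endpoint, conjugation is an embedding different from the identity, since $\bar w=-w$. Thus

$$y^Tx=1,\qquad y^T\bar x=0,\qquad \sum_ib_i^*T_i=xy^T,$$

and the conjugate identities hold as well.

Choose a neighborhood $\mathcal U$ of the endpoints in which the conjugates of the functions above are defined and continuous and $|\bar h|\le w/20$. Put

$$s=\max\Big\{\frac14,\ \frac{1-cw}{1+cw}\Big\}.$$

For a sufficiently large constant $c\ge1$ there are continuous functions $\chi,\chi':(0,1)\to[0,1]$, supported in $\mathcal U$, such that $\chi=1$ where $s>1/4$ and $\chi'=1$ where $\chi>0$. We have $1-s\ge w$ everywhere, and $\bar s=1/s$ near the endpoints. Define

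$$T=\frac{2\,(xy^T+\chi s^2\bar x\bar y^T)}{1+s^2},\qquad \ell=\begin{bmatrix}\ell_0\\ sy^T+\chi's^{-1}\bar y^T\\ \ell_1\end{bmatrix},$$

$$R=\frac{x\,[\,1\ \ {-s}\ \ 0\,]+\chi'\bar x\,[\,-s^2\ \ s\ \ 0\,]}{1-s^2}.$$

Near the endpoints these matrices equal their conjugates, so they are tame. For the same reason, $T=\sum_ic_iT_i$ with the tame coefficients $c_i=2(b_i^*+\chi s^2\bar b_i^*)/(1+s^2)$.

We have $\ell x=(1;s;h)$ and $R\ell x=x$. Where $\chi>0$ we also have $\ell\bar x=(1;1/s;\bar h)$ and $R\ell\bar x=\bar x$. Hence $R\ell T=T$, and

$$\ell TR=\frac{2}{1-s^4}\begin{bmatrix}1-\chi s^4&-s+\chi s^3&0\\ s-\chi s^3&-s^2+\chi s^2&0\\ h-\chi s^4\bar h&-sh+\chi s^3\bar h&0\end{bmatrix}.$$

Consider $\hat M=\operatorname{diag}(1,-1,-1)(\ell TR-I)$. Its diagonal entries are at least $1$. In each of the first two rows, the sum of the moduli of the off-diagonal entries is $2s/(1+s^2)$ where $\chi=1$. Elsewhere $s=1/4$, and this sum is below $0.51$. In the third row the sum is at most $4(|h|+\chi|\bar h|)/w\le0.4$. So $\hat M$ is diagonally dominant with margin at least $w^2/2$.

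Approximate the $c_i$, the matrix $R$, and the middle row of $\ell$ by regular functions, keeping $\ell_0$ and $\ell_1$ fixed. The resulting matrices $T_\nu=\sum_ic_{i\nu}T_i$ satisfy $T_\nu x=\tau_\nu x$ exactly, and

$$\tau_\nu-1\to\frac{1-s^2}{1+s^2}\ge\frac w2 .$$

Lemma 3.2 gives regular matrices $M_\nu=\operatorname{diag}(1,-I)(H_\nu-I)$ that converge to $\operatorname{diag}(\hat M,I)$. For large $\nu$ they are strictly diagonally dominant with positive diagonal, and $\tau_\nu>1$. The vector $\Lambda_\nu x$ is an eigenvector of $H_\nu-I$ for $\tau_\nu-1$. Its first component is $1$ and its third is $h$. Lemma 5.2(iv) completes the proof. ∎

*Proof of* (c)⇒(a). Choose $j$ with $w^{2j}<f$, and put $\varphi=f-w^{2j}$. We claim that there are tame functions $g_0,\dots,g_3$ with

$$\varphi=(g_0-g_1w)+(g_2+g_3w),\qquad g_0>g_1w>0,\qquad |g_2|<g_3w. \tag{5.3}$$

These conditions are convex in $g=(g_0,g_1,g_2,g_3)$, so local solutions can be combined by a partition of unity.

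Away from the endpoints take $g=(\varphi/2+w,\ 1,\ 0,\ \varphi/(2w))$. Near $0$ write $\varphi=\varphi_0+\varphi_1w$ with $\varphi_0,\varphi_1$ meromorphic. If $\varphi$ has integer order $i$, take

$$g=(\varphi_0,\ ct^i-\varphi_1,\ 0,\ ct^i)$$

with $c$ large. If $\varphi$ has order $i+\frac12$, take

$$g=(t^{i+1},\ t^{i+1},\ \varphi_0-t^{i+1},\ \varphi_1+t^{i+1}).$$

In both cases (5.3) holds for small $t$. The endpoint $1$ is treated in the same way, which proves the claim.

Replace the $g_i$ by sufficiently close regular functions $\tilde g_i$. The inequalities in (5.3) persist, and

$$f=(\tilde g_0-\tilde g_1w)+(\tilde g_2+\tilde g_3w)+w^{2j}(1+h),$$

where $h$ is of square root type and $|h|\le w^2/10$. Lemmas 5.2 and 5.3 give $f\in\mathcal E$. This completes the proof of Theorem 5.1. ∎

Two examples show the scope of the theorem. First, neither $t^{1/3}$ nor $t^{1/4}$ occurs in (a), whatever the order of $M$. By contrast, general positive polynomial systems do produce the exponent $1/4$ [2].

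Second, $f=(\frac12+\sqrt t)^{1/2}$ occurs in (a), but it occurs for no polynomial family of $M$-matrices that is irreducible on all of $[0,1]$. Otherwise Corollary 4.2(c) would give $f=G-\sqrt q\,ab$. The function $2G-f$ is real analytic on $(0,1)$, and near $0$ it would equal $(\frac12-\sqrt t)^{1/2}$. Its square would then be negative for $t>1/4$, which is impossible.

## 6. Conclusions

For polynomial families of irreducible $M$-matrices on a cube, the formula $S=G-\lambda_+ab^T$ and positivity describe completely how a submatrix of the minimal solution can depend on the parameters. The Lipschitz and square root behavior found in [9] is carried by the single scalar $\lambda_+$, and the Nash functions $G,a,b$ are otherwise free. For one-parameter families of nonsingular $M$-matrices on an open interval, the only restriction on a positive Nash entry is that its branching at the endpoints be at most quadratic.

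These are existence theorems. We have not estimated the orders or degrees of the realizing matrices. The corresponding descriptions for affine families, and for several parameters with degeneration on the boundary, are not settled here.
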